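# Exact efficiency in distributed regression from an optimal number of plane rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression data set with $n$ rows and $p$ features is mixed by an orthogonal matrix and divided equally among $K$ machines, whose least squares estimates are then averaged. Zhang and Yang showed that, for a Gaussian mixture design with fixed $p$, the Randomized Hadamard Transform (RHT) makes the relative efficiency tend to 1. The RHT uses $\frac n2\log_2 n$ plane rotations. We prove that efficiency exactly 1 is attainable for every full-rank design and every $n\ge Kp$, using design-dependent rotations whose number does not depend on $n$. When $K$ is a power of two, $9(K-1)p(p+1)/2$ rotations suffice, and almost every design needs at least one ninth of that number.

For Gaussian mixtures with $p/n\to\gamma$, we also determine the best limiting efficiency of all transforms with $o(n^2/\log n)$ rotations. It lies strictly between the RHT value $(1-K\gamma)/(1-\gamma)$ and 1. A stratified Hadamard transform of linear cost always exceeds the RHT value.

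## 1. INTRODUCTION

Averaging local least squares estimates is the simplest form of distributed regression. It loses accuracy when the local Gram matrices differ. Zhang and Yang [16] reduce these differences by applying the RHT before partitioning. For a two-component Gaussian mixture with $p$ and $K$ fixed, their Corollary 1 states that the efficiency relative to global least squares tends to 1. They leave open the case of $p$ proportional to $n$.

The sharpest earlier results lead to a common benchmark. Dobriban and Sheng [7] obtain the asymptotic efficiency $(n-Kp)/(n-p)$ for homogeneous random designs. Dobriban and Liu [6] find that Haar and randomized Hadamard sketches with $m$ rows inflate the variance by $(n-p)/(m-p)$. With $m=n/K$, this gives the same efficiency. Epperly and Webber [8] prove that the Haar sketch is minimax among data-oblivious embeddings for sketch-and-solve regression.

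We pass this benchmark by letting the transform depend on the design. The equal partition, the local estimators and the equal weights are unchanged. We measure a transform by its number of plane rotations, as in [9].

A QR factorization equalizes the local Gram matrices with $O(np)$ rotations; see also [1] for exact splittings based on Walsh matrices. Theorem 1 shows that the true order is $Kp^2$ whenever $K$ is a power of two, as it must be for an equal partition of a Walsh–Hadamard transform. Theorem 2 treats the proportional regime left open in [16], where the budget of the RHT is far below $Kp^2$.

Our use of the Borsuk–Ulam theorem follows Hobby and Rice [10] and Alon and West [2]. The new step is a scaling limit that forces the resulting solution to have a short factorization into rotations. We also use the rank reduction of Barvinok [3] and Pataki [13], constructions of sums of projections and tight fusion frames [5, 11], and reflection arguments from quiver theory [4, 14].

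## 2. MAIN RESULT: EFFICIENCY ONE ON EQUAL PARTITIONS

Let $Y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times p}$ has rank $p$ and $\varepsilon\sim\mathcal N(0,I_n)$ is independent of $X$. Assume $n=Km$ with $K\ge2$ and $m\ge p$. Put
$$G=X^\top X,\qquad N=p(p+1)/2 .$$

Let $Q$ be an orthogonal matrix, possibly depending on $X$, with consecutive row blocks $Q_1,\dots,Q_K\in\mathbb R^{m\times n}$. Machine $i$ receives $(X_i,Y_i)=(Q_iX,Q_iY)$ and computes $\hat\beta_i=G_i^{-1}X_i^\top Y_i$, where $G_i=X_i^\top X_i$. The *relative efficiency* $E(Q)$ is the mean squared error of the global estimator $\hat\beta$ divided by that of $\frac1K\sum_i\hat\beta_i$, both conditional on $X$.

A *plane rotation* rotates two coordinates and fixes the others. Let $\mathcal R_n(L)$ be the set of products of a signed permutation matrix and at most $L$ plane rotations. Counts add under multiplication, and Givens elimination shows that $\mathcal R_n(\binom n2)$ is the whole orthogonal group. The Walsh RHT followed by a shuffle lies in $\mathcal R_n(\frac n2\log_2n)$.

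**Theorem 1.** *Let $\omega$ be the number of ones in the binary expansion of $K$.*

*(a) For every $X$ there is $Q\in\mathcal R_n(L)$ with $E(Q)=1$, where*
$$L=9(K-1)N+16(\omega-1)N\log_2(4p).$$
*For this $Q$, the identity $\frac1K\sum_i\hat\beta_i=\hat\beta$ holds for every $Y$. If $K$ is a power of two, then $L=9(K-1)N$.*

*(b) For Lebesgue-almost every $X$, all $Q\in\mathcal R_n((K-1)N-1)$ have $E(Q)<1$.*

Thus, in the setting of [16], a bounded number of rotations replaces $\frac n2\log_2 n$, and the limit becomes an identity. The theorem can also be applied to the output of the RHT. Making that output exactly efficient almost surely takes between $(K-1)N$ and $9(K-1)N$ further rotations.

### 2.1 The finite-sample efficiency

Let $E^{\rm w}(Q)$ be the efficiency under the best scalar weights summing to one. We set $\operatorname{tr}G_i^{-1}=\infty$ when $G_i$ is singular. Since $Q\varepsilon$ is again standard normal given $X$, the following formulas apply.

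**Lemma 1** ([7, Section 3.2]). *We have $E(Q)\le E^{\rm w}(Q)\le1$ and*
$$E(Q)=\frac{K^2\operatorname{tr}G^{-1}}{\sum_i\operatorname{tr}G_i^{-1}},\qquad E^{\rm w}(Q)=\operatorname{tr}G^{-1}\sum_i\frac1{\operatorname{tr}G_i^{-1}}.$$

The trace of the inverse is strictly convex on positive definite matrices, and $\sum_iG_i=G$. Hence
$$E(Q)=1\iff G_1=\dots=G_K=G/K.\tag{2.1}$$
In that case $\frac1K\sum_i\hat\beta_i=G^{-1}\sum_iX_i^\top Y_i=\hat\beta$.

### 2.2 Why the transform must depend on the design

Suppose the rows of $X$ are i.i.d. centered Gaussian and $Q$ is independent of $X$. Then $QX$ has the law of $X$. For $m>p+1$, the inverse Wishart mean shows that the ratio of expected risks is $(n-Kp-K)/(n-p-1)<1$. So no oblivious transform satisfies Theorem 1(a), however many rotations it uses.

One can also recover $\hat\beta$ with matrix weights [12]. That changes the averaging rule and requires the machines to send their Gram matrices.

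## 3. GAUSSIAN MIXTURES OF PROPORTIONAL DIMENSION

### 3.1 The model and the stratified transform

**Definition 1.** Fix $K\ge2$, $a\in(0,1)$ and $c>1$, and let $n\to\infty$ with $p/n\to\gamma\in(0,1/K)$. The rows of $X$ are independent with law
$$(1-a)\,\mathcal N(0,\Sigma)+a\,\mathcal N(\mu,c\Sigma).$$
The vector $\mu$ is arbitrary. The eigenvalues of $\Sigma$ stay in a fixed compact subset of $(0,\infty)$. Rows from the second component are called *heavy*.

We classify a row as heavy if its norm exceeds the midpoint of the smallest and largest row norms. For $K$ a power of two, the *stratified Hadamard transform* moves these rows to the top, preserving the order within each class. It then applies $H_K\otimes I_m$, where $H_K$ is the normalized Walsh–Hadamard matrix. It has $\frac n2\log_2K$ rotations, and choosing and applying it takes $O(np\log K)$ operations in total.

### 3.2 The optimal efficiency

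Put $g(x)=1+(c-1)x$. For a probability measure $\nu$ on $[0,1]$, define $s(\nu)$ and $s_0$ as the unique positive solutions of
$$\int\frac{g}{Kg+s(\nu)}\,d\nu=\gamma,\qquad \frac{1-a}{1+s_0}+\frac{ac}{c+s_0}=\gamma.\tag{3.1}$$
The function $s$ is weakly continuous and takes values between $1/\gamma-K$ and $c(1/\gamma-K)$.

Let $\mathcal S\subset[0,1]$ be closed and contain $0$ and $1$. If $x\in\mathcal S$, put $\nu_{\mathcal S,x}=\delta_x$. Otherwise let $\nu_{\mathcal S,x}$ be the law with mean $x$ supported on the nearest points of $\mathcal S$ on either side of $x$. This law is weakly continuous in $x$.

Let $\phi(x)=1/(K(1-x))$. Set $\alpha_0=0$, and set $\alpha_{j+1}=\phi(\alpha_j)$ as long as $\alpha_j<1/2$. For $K=2,3$ this sequence ends at $1/2$. For $K\ge4$ it increases to the smaller root $\alpha_\infty$ of $Kx(1-x)=1$. Define the closed sets
$$\mathcal G=\{0,\tfrac1K,\dots,1\},\qquad \mathcal B=\{\alpha_j\}_j\cup\{1-\alpha_j\}_j\cup\{x:Kx(1-x)\ge1\}.$$
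We have $\mathcal G\subset\mathcal B$, because $\alpha_1=1/K$ and $k(K-k)\ge K$ for $2\le k\le K-2$. Finally put
$$E^{\rm str}=s(\nu_{\mathcal G,a})/s_0,\qquad E^\star=s(\nu_{\mathcal B,a})/s_0 .$$

**Theorem 2.** *Under Definition 1 the following hold.*

*(a) If $L_n=o(n^2/\log n)$, then $\sup_{Q\in\mathcal R_n(L_n)}E^{\rm w}(Q)\le E^\star+o_P(1)$.*

*(b) For every $\delta>0$ there are a constant $C$ and a transform $Q\in\mathcal R_n(Cn)$, determined by the row norms of $X$, such that $E(Q)\ge E^\star-\delta$ with probability tending to one.*

*(c) If $K$ is a power of two, the stratified Hadamard transform satisfies $E(Q)\to E^{\rm str}$ in probability.*

*(d) For all parameter values,*
$$\frac{1-K\gamma}{1-\gamma}<E^{\rm str}\le E^\star<1.$$
*Moreover $E^{\rm str}=E^\star$ if $\min(a,1-a)\le1/K$ or if $Ka$ is an integer.*

Consequently, the optimal efficiency converges in probability to $E^\star$ for every budget with $n\ll L_n\ll n^2/\log n$. In the proportional regime, the conclusion of [16] therefore fails for every transform as short as the RHT, even one chosen with full knowledge of $X$.

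The gain over the RHT can nevertheless be large. For $K=4$, $a=1/4$, $c=100$ and $\gamma=1/5$, the benchmark is $0.25$, while $E^{\rm str}=E^\star\approx0.674$. If $\gamma<a\le1/K$ and $c\to\infty$, both $s_0/c$ and $s(\nu_{\mathcal G,a})/c$ tend to $a/\gamma-1$, so $E^{\rm str}\to1$.

## 4. PROOF OF THEOREM 1 (MAIN RESULT)

In Sections 4.1–4.3, $X$ is any $n\times p$ matrix, $n=n_1+n_2$ with $n_1,n_2\ge p$, and $\theta=n_1/n$. We say that $Q$ *splits* $X$ if the first $n_1$ rows of $QX$ have Gram matrix $\theta G$. A *relaxed split* of $X$ is a symmetric matrix $T$ such that
$$0\preceq T\preceq I,\qquad X^\top TX=\theta G,\qquad\operatorname{tr}T=n_1.\tag{4.1}$$
There are $N+1$ linear equations in (4.1). If $T$ is a relaxed split of $X$, then $QTQ^\top$ is a relaxed split of $QX$.

### 4.1 Completing a relaxed split

**Lemma 2.** *Let $k\ge p$. Suppose $X$ has a relaxed split $T=\operatorname{diag}(I_u,0_v,T_0)$ in which $T_0$ has order at most $k$. Then some $Q\in\mathcal R_n(k(2k-1))$ splits $X$.*

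*Proof.* The traces of $T$ and $I-T$ give $u\ge n_1-k$ and $v\ge n_2-k$. Put $k_i=\min(n_i,k)\ge p$. Assign $n_1-k_1$ of the first $u$ rows to the first part, and $n_2-k_2$ of the next $v$ rows to the second.

By (4.1), the Gram matrices $S_1,S_2$ of these two sets of rows satisfy $S_1\preceq\theta G$ and $S_2\preceq(1-\theta)G$. We can therefore write
$$\theta G-S_1=W_1^\top W_1,\qquad(1-\theta)G-S_2=W_2^\top W_2,\qquad W_i\in\mathbb R^{k_i\times p}.$$
The $k_1+k_2$ unassigned rows have the same Gram matrix as $W_1$ stacked on $W_2$. Two matrices with the same shape and the same Gram matrix differ by a left orthogonal factor. This factor needs at most $\binom{2k}2$ rotations. □

### 4.2 Halving with $9N$ rotations

For a symmetric $n\times n$ matrix $A$, let $d_j(A)$ be the nullity of its leading $j\times j$ block.

**Lemma 3.** *If $n\ge2p$, there is an $(N+2)$-dimensional space $\mathcal L$ of symmetric $n\times n$ matrices in which every nonzero $A$ satisfies*
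$$\sum_{j=1}^nd_j(A)\le2(N+1),\qquad d_n(A)\le p.$$

*Proof.* Border a symmetric matrix $A'$ with a column $v$ and a diagonal entry $t$. If $v\notin\operatorname{ran}A'$, the nullity drops by one. If $v=A'y$, the nullity rises by one when $t=y^\top A'y$ and is otherwise unchanged. So, given the leading block of order $j-1$, prescribing a value $d_j\ge d_{j-1}$ confines $(v,t)$ to a set of codimension at least $d_j$.

Put $d_0=0$. Adding these fiber codimensions shows that the matrices with a given sequence $d=(d_j)$ form a semialgebraic cone of codimension at least
$$\chi(d)=\sum_{j:\ d_j\ge d_{j-1}}d_j .$$
There are finitely many such cones, and $n(n+1)/2\ge N+2$. A generic subspace of dimension $N+2$ contains no nonzero point of a semialgebraic cone of codimension at least $N+2$. Choose $\mathcal L$ in this way. Then $\chi\le N+1$ on $\mathcal L\setminus\{0\}$.

Match each downward step of $d$, from $l+1$ to $l$, with the latest preceding upward step from $l$ to $l+1$. This matching is injective, so $\sum_jd_j\le2\chi(d)$. Also $\chi(d)\ge1+2+\dots+d_n$, which would be at least $N+p+1$ if $d_n>p$. □

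**Lemma 4.** *If $n_1=n_2$, some $Q\in\mathcal R_n(9N)$ splits $X$.*

*Proof.* **Step 1: a family of relaxed splits.** For a symmetric $B$ of nullity at most $p$, let $\sigma(B)>0$ be its $(p+1)$-th smallest singular value. Define
$$J(B)=\psi\big(B/\sigma(B)\big),\qquad\psi(x)=\max(-1,\min(1,x)).$$
The map $J$ is continuous and odd. It sends the $n-p$ eigenvalues of largest modulus to their signs.

For $\epsilon>0$ put $D_\epsilon=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n)$. By Lemma 3,
$$A\longmapsto\big(X^\top J(D_\epsilon AD_\epsilon)X,\ \operatorname{tr}J(D_\epsilon AD_\epsilon)\big)$$
is a continuous odd map from the unit sphere $S^{N+1}$ of $\mathcal L$ to $\mathbb R^{N+1}$. By the Borsuk–Ulam theorem it has a zero $A_\epsilon$.

Put $B_\epsilon=D_\epsilon A_\epsilon D_\epsilon$. Choose orthonormal eigenvectors for its $n-p$ eigenvalues of largest modulus. Let $P_\epsilon^+$ and $P_\epsilon^-$ project onto the spans of those with positive and negative eigenvalues, respectively. By compactness, along a sequence $\epsilon\to0$,
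$$A_\epsilon\to A\in\mathcal L\setminus\{0\},\qquad P_\epsilon^\pm\to P^\pm,\qquad\tfrac12\big(I+J(B_\epsilon)\big)\to T.$$
The matrix $T$ is a relaxed split. The projections $P^+$ and $P^-$ are mutually orthogonal, have total rank $n-p$, and satisfy $TP^+=P^+$ and $TP^-=0$.

**Step 2: the limit has small off-diagonal ranks.** Let $\Pi_j$ project onto $F_j=\operatorname{span}(e_1,\dots,e_j)$. We claim that
$$\operatorname{rank}\big((I-\Pi_j)P^\pm\Pi_j\big)\le d_j(A).\tag{4.2}$$

This is trivial for $j=n$, so fix $j<n$. Let $\Theta$ be the orthogonal projection onto the kernel of the leading $j\times j$ block of $A$, padded with zeros. Then $\Theta$ has rank $d_j(A)$, and the leading $j\times j$ block of $A+\Theta$ is invertible.

Write $\Delta=\epsilon^{-j-1/2}D_\epsilon=\operatorname{diag}(\Delta_1,\Delta_2)$, where $\Delta_1$ has order $j$. As $\epsilon\to0$, we have $\Delta_1^{-1}\to0$ and $\Delta_2\to0$. With $\mathrm i=\sqrt{-1}$, put
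$$R_\epsilon=(I+\mathrm i\Delta A_\epsilon\Delta)^{-1},\qquad R'_\epsilon=(I+\mathrm i\Delta(A_\epsilon+\Theta)\Delta)^{-1}.$$
By the resolvent identity, $R'_\epsilon-R_\epsilon$ has rank at most $d_j(A)$. The matrix $R_\epsilon$ is a function of $B_\epsilon$, so it commutes with $P^\pm_\epsilon$. Hence the commutator $[P_\epsilon^\pm,R'_\epsilon]$ has rank at most $2d_j(A)$.

Now put $S=\operatorname{diag}(\Delta_1^{-1},I)$ and $C=\operatorname{diag}(I,\Delta_2)$, so that $S\to I-\Pi_j$ and $C\to\Pi_j$. We have
$$R'_\epsilon=S\big(S^2+\mathrm iC(A_\epsilon+\Theta)C\big)^{-1}S.$$
The matrix being inverted tends to $I-\Pi_j+\mathrm i\Pi_j(A+\Theta)\Pi_j$, which is invertible. Therefore $R'_\epsilon\to I-\Pi_j$.

An upper bound on rank passes to the limit, so $[P^\pm,\Pi_j]$ has rank at most $2d_j(A)$. Its rank is exactly twice the left side of (4.2), which proves the claim.

**Step 3: counting rotations.** Define
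$$V_j=\{x\in F_j:\ P^+x\in F_j,\ P^-x\in F_j\}.$$
These spaces increase to $V_n=\mathbb R^n$, and each is invariant under $P^+$ and $P^-$. By (4.2), $\dim V_j\ge j-2d_j(A)$. Choose an orthonormal basis $w_1,\dots,w_n$ of common eigenvectors of $P^\pm$ whose first $\dim V_j$ members span $V_j$, for every $j$.

Let $j(l)=\min\{j:\dim V_j\ge l\}$. This is nondecreasing in $l$, and $w_l\in F_{j(l)}$. Suppose that $w_1,\dots,w_{l-1}$ have been carried to $\pm e_1,\dots,\pm e_{l-1}$ by rotations among the first $j(l-1)$ coordinates. By orthogonality, the image of $w_l$ is supported on the coordinates $l,\dots,j(l)$. Thus $j(l)-l$ rotations among these coordinates carry it to $\pm e_l$.

Counting the pairs $(j,l)$ with $\dim V_j<l\le j$ in two ways, the total number of rotations is
$$\sum_l\big(j(l)-l\big)=\sum_j(j-\dim V_j)\le2\sum_jd_j(A)\le4(N+1).$$
After these rotations and a permutation, $T$ has the form in Lemma 2 with $k=p$. The complete split costs at most
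$$4(N+1)+p(2p-1)=4p^2+p+4\le9N.\qquad\square$$

### 4.3 Unequal parts

**Lemma 5.** *For arbitrary $n_1,n_2\ge p$, some $Q\in\mathcal R_n(16N\log_2(4p))$ splits $X$.*

*Proof.* Put $M=N+1$. We maintain a diagonal relaxed split of the rotated design, starting with $T=\theta I$. Call a coordinate *fractional* if its diagonal entry lies in $(0,1)$.

One round of rank reduction [3, 13] goes as follows. Partition the fractional coordinates into groups, and allow the corresponding diagonal blocks of $T$ to vary over symmetric matrices. Let $k_l$ be the number of eigenvalues of block $l$ in $(0,1)$. If $\sum_lk_l(k_l+1)/2>M$, some nonzero block-diagonal perturbation supported on these eigenspaces preserves all $M$ equations in (4.1). Move along it until another eigenvalue reaches $0$ or $1$. This decreases $\sum_lk_l$, so eventually $\sum_lk_l(k_l+1)/2\le M$. Finish the round by diagonalizing each block.

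A first round with singleton groups uses no rotations and leaves $q\le M$ fractional coordinates. While $q^2\ge8M$, perform a round with $h=\lfloor q^2/(8M)\rfloor$ groups, each of size at most $\lceil q/h\rceil$. It uses at most $q^2/(2h)\le8M$ rotations. By Cauchy–Schwarz, it leaves at most $\sqrt{2Mh}\le q/2$ fractional coordinates.

Since $M\le2p^2$, there are at most $\log_2p$ such rounds. Lemma 2 with $k=\lfloor\sqrt{8M}\rfloor\ge p$ then adds at most $16M$ rotations. The total is at most $8M\log_2(4p)$, and $M\le2N$. □

### 4.4 Conclusion of the proof

For (a), write $K$ as a sum of $\omega$ powers of two. Apply Lemma 5 a total of $\omega-1$ times to obtain one part for each summand $2^e$. This part has $2^em$ rows and Gram matrix $2^eG/K$. Then $K-\omega$ applications of Lemma 4 produce $K$ blocks, each with Gram matrix $G/K$. The claim follows from (2.1).

For (b), consider the map $(X_1,\dots,X_K)\mapsto(G_i-G_K)_{i<K}$ on tuples of full-rank blocks. It is a submersion, since $U\mapsto X_i^\top U+U^\top X_i$ maps onto the symmetric matrices. Its zero set $\mathcal V$ is therefore a manifold of dimension $np-(K-1)N$.

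By (2.1), $E(Q)=1$ implies $X\in Q^\top\mathcal V$. The set $\mathcal R_n(L)$ is a finite union of smooth images of an $L$-dimensional torus. So the designs in question lie in finitely many smooth images of a manifold of dimension $np-(K-1)N+L$. For $L<(K-1)N$, these images have measure zero. □

## 5. PROOF OF THEOREM 2(a)–(c)

Let $\xi\in\{0,1\}^n$ indicate the heavy rows, and put $r=\sum_j\xi_j$ and $\Gamma=g(\operatorname{diag}\xi)$. Then $r/n\to a$ in probability, and
$$X=X^0+\xi\mu^\top,\qquad X^0=\Gamma^{1/2}Z\Sigma^{1/2},$$
where $Z$ is a standard Gaussian matrix independent of $\xi$. We condition on $\xi$.

Let $\nu_i(Q)$ be the empirical spectral law of $Q_i\operatorname{diag}(\xi)Q_i^\top$, and put $\tau=p^{-1}\operatorname{tr}\Sigma^{-1}$. Call $x\in[0,1]$ *flat* if, for some $d$, there is an orthogonal projection on $(\mathbb R^d)^K$ whose $K$ diagonal blocks all equal $xI_d$. The next three lemmas are proved in Appendix A.

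**Lemma 6.** *There is $\kappa>0$ such that, uniformly over deterministic $\xi$, $\mu$ and $Q$, we have $\Pr(G_i\succeq\kappa nI)\to1$ and*
$$\operatorname{tr}G_i^{-1}=\frac{K\tau}{s(\nu_i(Q))}+o_P(1),\qquad\operatorname{tr}G^{-1}=\frac\tau{s_0}+o_P(1).$$

**Lemma 7.** *Every orthogonal $Q$ satisfies $\frac1K\sum_is(\nu_i(Q))\le s(\nu_{\mathcal B,r/n})$.*

**Lemma 8.** *All $\alpha_j$ and $1-\alpha_j$ are flat, and the flat numbers in $\mathcal B$ are dense in $\mathcal B$.*

### 5.1 The upper bound

For $W\in\mathbb R^{m\times p}$ with singular values $\sigma_k(W)$, define
$$\Phi(W)=\sum_{k=1}^p\frac1{\max(\sigma_k(W)^2,\kappa n)}.$$
Then $\Phi\le1/\kappa$. Also $\Phi(W)\le\operatorname{tr}(W^\top W)^{-1}$, with equality when $W^\top W\succeq\kappa nI$. By the Hoffman–Wielandt inequality for singular values, $\Phi$ is $O(1/n)$-Lipschitz in the Frobenius norm. By interlacing, a rank-one perturbation changes $\Phi$ by at most $1/(\kappa n)$.

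Lemma 6 with $\mu=0$ gives $\mathbb E\,\Phi(Q_iX^0)=K\tau/s(\nu_i(Q))+o(1)$, uniformly in $Q$. Gaussian concentration [15] then yields, for each $\delta>0$ and all large $n$,
$$\Pr\Big\{\Phi(Q_iX^0)<\frac{K\tau}{s(\nu_i(Q))}-\delta\Big\}\le e^{-c_\delta n^2},\tag{5.1}$$
where $c_\delta>0$ does not depend on $Q$ or $\xi$.

As in [9], we discretize the angles. Rounding them to multiples of $n^{-3}$ gives a subset of $\mathcal R_n(L_n)$ of size at most
$$2^nn!\,(7n^5)^{L_n}=e^{o(n^2)}.$$
Every $Q\in\mathcal R_n(L_n)$ is within operator distance $1/n$ of a member $Q'$ of this subset. Since $\|X^0\|_F=O_P(n)$, the properties of $\Phi$ give $\Phi(Q_iX)=\Phi(Q'_iX^0)+O_P(1/n)$, uniformly in $Q$.

A union bound in (5.1) now shows that, simultaneously for all $Q\in\mathcal R_n(L_n)$ and all $i$,
$$\operatorname{tr}G_i^{-1}\ge\frac{K\tau}{s(\nu_i(Q'))}-o_P(1).$$
The leading term is bounded away from zero. Lemmas 1, 6 and 7 therefore give
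$$\sup_QE^{\rm w}(Q)\le s(\nu_{\mathcal B,r/n})/s_0+o_P(1)=E^\star+o_P(1).$$
This proves (a).

### 5.2 The constructions

By Gaussian concentration, with probability tending to one, all heavy rows have norm $(c\operatorname{tr}\Sigma+\|\mu\|^2)^{1/2}+O(\sqrt{\log n})$. All other rows have norm $(\operatorname{tr}\Sigma)^{1/2}+O(\sqrt{\log n})$. The two centers differ by at least a constant times $\sqrt n$, so the classification in Section 3.1 recovers $\xi$ with probability tending to one.

We may therefore analyze the transforms built from the true labels. For these, Lemmas 1 and 6 give
$$\nu_i(Q)\to\nu\ \text{ for all }i\quad\Longrightarrow\quad E(Q)\to s(\nu)/s_0\ \text{ in probability}.\tag{5.2}$$

For (b), use Lemma 8 to choose a finite set $\mathcal S\supset\{0,1\}$ of flat numbers with $s(\nu_{\mathcal S,a})/s_0>E^\star-\delta$. For each $x\in\mathcal S$, fix a projection witnessing that $x$ is flat, with block size $d_x$. Its rank is $Kd_xx$.

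For each atom $x$ of $\nu_{\mathcal S,r/n}$, with mass $t_x$, form $\lfloor t_xm/d_x\rfloor$ disjoint groups of $Kd_x$ rows. Each group is to contain exactly $Kd_xx$ heavy rows. This is possible because $\sum_xt_xx=r/n$, and it leaves $O(1)$ rows unused.

Within each group, apply an orthogonal matrix that conjugates the label projection to the chosen projection, and send one block to each machine. Distribute the unused rows equally. The groups have bounded size, so the cost is $O(n)$ rotations. Every $\nu_i(Q)$ tends to $\nu_{\mathcal S,a}$, and (5.2) proves (b).

For (c), cut the reordered label vector into consecutive blocks $\xi^{(1)},\dots,\xi^{(K)}$. All squared entries of $H_K$ equal $1/K$, so
$$Q_i\operatorname{diag}(\xi)Q_i^\top=\frac1K\sum_k\operatorname{diag}(\xi^{(k)}).$$
Each diagonal entry equals $\lfloor r/m\rfloor/K$ or $\lceil r/m\rceil/K$, and their mean is $r/n$. Hence $\nu_i(Q)=\nu_{\mathcal G,r/n}$, and (5.2) proves (c). □

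## 6. MERITS OF STRATIFICATION: PROOF OF THEOREM 2(d)

### 6.1 Strict improvement on the benchmark

Let $\nu=\nu_{\mathcal G,a}$. It is supported on adjacent grid points $x_-\le a\le x_+$ with $x_+-x_-=1/K$. Put
$$z=\frac{1+s_0}{c-1},\qquad h=\frac{s_0}{(c-1)(1-\gamma)},\qquad u=h-z.$$
The equation for $s_0$ in (3.1) is equivalent to $1/h=(1-a)/z+a/(z+1)$. Consequently,
$$h=\frac{z(z+1)}{z+1-a},\qquad u=\frac{az}{z+1-a}\in(0,a),\qquad h(a-u)=u(1-u).\tag{6.1}$$

Let $t=s_0(1-K\gamma)/(1-\gamma)$. We must show that $s(\nu)>t$. Put $y=(1+t/K)/(c-1)>0$. Since $t=Ks_0-(K-1)(c-1)h$, we have $y+u=h/K$.

By (3.1), $s(\nu)>t$ holds exactly when $\int(Kg+t)^{-1}d\nu<(1-\gamma)/s_0$. As $Kg(x)+t=K(c-1)(y+x)$, this is the inequality
$$\int\frac{d\nu(x)}{y+x}=\frac{y+x_-+x_+-a}{(y+x_-)(y+x_+)}<\frac1{y+u}.$$
Cross-multiplying and using (6.1) turns it into
$$(u-x_-)(x_+-u)<(y+u)(a-u)=\frac{u(1-u)}K.$$
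This is immediate if $u\le x_-$. Otherwise $x_-<u<x_+$, and it follows from
$$\frac{1/K}{(u-x_-)(x_+-u)}=\frac1{u-x_-}+\frac1{x_+-u}>\frac1u+\frac1{1-u}=\frac1{u(1-u)}.$$

### 6.2 The remaining comparisons

For each $t>0$, the function $x\mapsto g(x)/(Kg(x)+t)$ is concave. Since $\mathcal G\subset\mathcal B$, its integral against $\nu_{\mathcal B,a}$ is at least its integral against $\nu_{\mathcal G,a}$. Thus $E^{\rm str}\le E^\star$. The two laws coincide in the stated equality cases.

Every $x\in\mathcal B$ is either $0$ or at least $1/K$. We always have $Kg(x)>1$, and $Kg(x)>c$ when $x\ge1/K$. Since $g(x)=(1-x)+xc$, it follows that
$$\frac{g(x)}{Kg(x)+s_0}<\frac{1-x}{1+s_0}+\frac{xc}{c+s_0}\qquad(x\in\mathcal B).$$
The right side integrates to $\gamma$ against $\nu_{\mathcal B,a}$. Hence $s(\nu_{\mathcal B,a})<s_0$, that is, $E^\star<1$. □

## APPENDIX A. LEMMA PROOFS

### A.1 Proof of Lemma 6

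We use the following case of [7, Theorem 4.1]. Let $W=\Lambda^{1/2}Z\Sigma^{1/2}$, where $Z$ is an $\ell\times p$ standard Gaussian matrix and $p/\ell$ has a limit in $(0,1)$. Suppose the spectra of the deterministic matrices $\Lambda$ and $\Sigma$ are bounded away from zero and infinity. Then
$$\operatorname{tr}(W^\top W)^{-1}=\tau f+o_P(1),\quad\text{where } f>0 \text{ solves }\operatorname{tr}\big[f\Lambda(I+f\Lambda)^{-1}\big]=p.\tag{A.1}$$
The result is stated there for diagonal $\Lambda$. Rotation invariance of $Z$ removes that restriction.

Choose $S\in\mathbb R^{(m-1)\times m}$ with orthonormal rows and $SQ_i\xi=0$. Then $SX_i$ has the law of $W$ with $\Lambda=SQ_i\Gamma Q_i^\top S^\top$. The eigenvalues of $\Lambda$ lie in $[1,c]$ and interlace those of $Q_i\Gamma Q_i^\top$. Comparison with (3.1) gives $f=K/s(\nu_i(Q))+o(1)$.

Let $G_i'$ be the Gram matrix of $SX_i$. The Gaussian smallest singular value bound [15] gives $G'_i\succeq\kappa nI$ with probability tending to one, for a fixed $\kappa>0$. The difference $G_i-G'_i$ is positive semidefinite of rank at most one. On the same event, interlacing gives
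$$0\le\operatorname{tr}(G'_i)^{-1}-\operatorname{tr}G_i^{-1}\le1/(\kappa n).$$
This proves the claims for $G_i$. The same argument with all $n$ rows gives $f=1/s_0+o(1)$ whenever $r/n\to a$, which is the claim for $G$. These conclusions hold along every deterministic sequence $(\xi,\mu,Q)$ with $r/n\to a$, which is the uniformity required. □

### A.2 Proof of Lemma 7

**Reduction to majorization.** For $b\in(0,\infty)^m$, let $\sigma(b)$ solve $\frac1m\sum_kb_k/(Kb_k+\sigma)=\gamma$. This function is positive, symmetric and homogeneous of degree one. Its superlevel sets are convex, since each summand is concave in $b_k$. Thus $\sigma$ is concave, and hence Schur-concave.

Let $P=Q\operatorname{diag}(\xi)Q^\top$, a projection of rank $r$. Let $\bar\lambda\in\mathbb R^m$ be the average of the decreasingly ordered eigenvalue vectors of its $K$ diagonal blocks. By Jensen's inequality, it suffices to show that $\bar\lambda$ majorizes a vector with empirical law $\nu_{\mathcal B,r/n}$.

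This is clear if $r/n\in\mathcal B$, because $\bar\lambda$ has mean $r/n$. Otherwise, after replacing $P$ by $I-P$ if necessary, we have $\alpha_j<r/n<\alpha_{j+1}$ for some $j$.

**Two dualities.** The next argument is an elementary form of the reflection method of [4, 14]. For nonnegative integer pairs $v'=(r',m')\le v=(r,m)$, write $v'\hookrightarrow v$ if the following holds: for all linear maps $\pi_1,\dots,\pi_K:\mathbb R^r\to\mathbb R^m$, some $r'$-dimensional subspace has all $K$ images of dimension at most $m'$. By compactness of the Grassmannian, it is enough to check a dense set of tuples.

Define the linear maps $\mathsf C(r,m)=(Km-r,m)$ and $\mathsf S(r,m)=(r,r-m)$. Write $v=v'+v''$ with $v''=(r'',m'')$. If $\mathsf F\in\{\mathsf C,\mathsf S\}$ and both $\mathsf Fv'$ and $\mathsf Fv''$ are nonnegative, we claim that
$$v'\hookrightarrow v\quad\Longrightarrow\quad\mathsf Fv''\hookrightarrow\mathsf Fv.\tag{A.2}$$

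For $\mathsf C$, a generic tuple identifies its domain with a subspace $U\subset(\mathbb R^m)^K$ of dimension $Km-r$, the maps being the coordinate projections. Apply the hypothesis to $U^\perp$. It gives $W=\bigoplus_iW_i$ with $\dim W_i=m'$ and $\dim(U^\perp\cap W)\ge r'$. Then $U\cap W^\perp$ has dimension at least $Km''-r''$, and its images have dimension at most $m''$.

For $\mathsf S$, generic maps $\mathbb R^r\to\mathbb R^{r-m}$ have kernels $U_i$ of dimension $m$. Apply the hypothesis to the orthogonal projections onto the $U_i$, obtaining a subspace $V'$ of dimension $r'$. Then $\dim(U_i\cap V'^\perp)\ge m''$. So the $r''$-dimensional space $V'^\perp$ has images of dimension at most $r''-m''$. This proves (A.2).

**Induction.** Put $v_0=(0,1)$, $v_1=(1,1)$ and $v_{j+2}=\mathsf{SC}v_j$ whenever $\alpha_{j+2}$ is defined. Write $v_j=(r_j,m_j)$. Since $\phi(\phi(x))=(1-x)/(K-1-Kx)$, induction gives $m_j>0$ and $r_j/(Km_j)=\alpha_j$. Also $r_{j+1}m_j-r_jm_{j+1}=1$, because this holds for $j=0,1$ and $\det(\mathsf{SC})=1$. We claim that, for all nonnegative integers $x,y$,
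$$yv_{j+1}\hookrightarrow xv_j+yv_{j+1}.\tag{A.3}$$

For $j=0$, take the whole domain. For $j=1$, the common kernel of the maps shows that $(x,0)\hookrightarrow(x+Ky,y)$, and (A.2) with $\mathsf S$ gives the claim. Applying (A.2) with $\mathsf C$ and then with $\mathsf S$ passes from $j$ to $j+2$.

**Conclusion.** The inequalities $\alpha_j<r/n<\alpha_{j+1}$ and the determinant identity give $(r,m)=xv_j+yv_{j+1}$ with positive integers $x,y$. Put $m'=ym_{j+1}$ and apply (A.3) to the coordinate projections of $\operatorname{ran}P$. We obtain $W=\bigoplus_iW_i$ with $\dim W_i=m'$ and $\dim(W\cap\operatorname{ran}P)\ge yr_{j+1}$. With $\Pi_W$ the projection onto $W$, Ky Fan's principle gives
$$\sum_{k\le m'}\bar\lambda_k\ge\frac1K\operatorname{tr}(P\Pi_W)\ge\frac{yr_{j+1}}K=m'\alpha_{j+1}.$$

Consider the vector with $m'$ entries $\alpha_{j+1}$ followed by $m-m'$ entries $\alpha_j$. Its empirical law is $\nu_{\mathcal B,r/n}$, and its partial sums are linear on each side of $m'$. The partial sums of $\bar\lambda$ are concave, agree with these at $0$ and $m$, and are at least as large at $m'$. Hence $\bar\lambda$ majorizes this vector. □

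### A.3 Proof of Lemma 8

These constructions are adapted from [5, 11].

Suppose that $K$ projections on $\mathbb R^d$ sum to $\rho I$. Conjugate their direct sum by $F\otimes I_d$, where $F$ is the unitary Fourier matrix of order $K$. Every diagonal block becomes $(\rho/K)I$. Replacing complex entries by their real $2\times2$ representations shows that $\rho/K$ is flat.

If $P$ witnesses that $x<1$ is flat, then $I-P$ witnesses that $1-x$ is flat. Write $I-P=VV^\top$ with $V^\top V=I$. The row blocks of $V$ satisfy $V_iV_i^\top=(1-x)I$. Thus the matrices $V_i^\top V_i/(1-x)$ are projections with sum $I/(1-x)$, and $\phi(x)$ is flat. Starting from $0$, we obtain all $\alpha_j$ and $1-\alpha_j$. This proves the lemma for $K\le4$.

Now let $K\ge5$, and let $\rho\in[2,K-2]$ be rational. Choose an even $d$ with $d\rho\in\mathbb Z$. With indices modulo $d$, put $t_k=k\rho-\lfloor k\rho\rfloor$ and
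$$u_k^\pm=\sqrt{(1+t_k)/2}\;e_k\pm\sqrt{(1-t_k)/2}\;e_{k+1}.$$
For each sign and each parity of $k$, these vectors are orthonormal. The four resulting projections have a diagonal sum with entries $2+t_k-t_{k-1}$. Subtracting this sum from $\rho I$ leaves the entries
$$\lfloor k\rho\rfloor-\lfloor(k-1)\rho\rfloor-2\in\{0,\dots,K-4\}.$$
The remainder is therefore a sum of $K-4$ diagonal projections. So every rational number in $[2/K,1-2/K]$ is flat.

Finally, $\phi(1/2)=2/K$, and the iterates of $1/2$ under $\phi$ decrease to $\alpha_\infty$. The interval $[2/K,1/2]$ and its iterated images therefore cover $(\alpha_\infty,1/2]$. Together with the symmetry $x\mapsto1-x$, this gives density in $\mathcal B$. □

## B. DISCUSSION

Theorem 1 counts the rotations needed to apply a transform, which can then be reused for every response vector. It does not say that finding the transform is cheaper than one least squares fit. The proof of Lemma 4 gives no efficient algorithm. Using Lemma 5 for every split gives an explicit procedure, based on linear systems and eigenvalue problems, with $O(Kp^2\log(2p))$ rotations. When $K$ is not a power of two, we do not know whether the logarithmic term in Theorem 1 is necessary.

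The transforms in Theorem 2 can be both found and applied in $O(np)$ operations for fixed model parameters and $\delta$. That theorem assumes a bounded condition number for $\Sigma$, and it does not address budgets between $n^2/\log n$ and $n^2$.
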